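# Convergence of Tikhonov Regularization for Smoothing Nonlinear Inverse Problems and Almost All Non-attainable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Tikhonov regularization of weakly closed, nonlinear, constrained least squares problems whose exact data need not be attainable. No curvature condition is imposed. Instead the attainable set is assumed to be bounded in a Hilbert space whose embedding into the data space has $p$-summable singular values, $p\ge1$. For almost every datum that admits a least squares solution, with respect to explicit Gaussian measures, the method converges if the parameter $\epsilon$ and the error level $\delta$ satisfy $\epsilon\to0$ and $\delta^{1+1/p}/\epsilon^2\to0$. For $p=1$ the rates obtained under source conditions are those of the attainable case. If $p\ge1$ lies below the summability exponent of the singular values, the convergence theorem is false for every probability measure on the data space.

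**Keywords.** Tikhonov regularization, nonlinear least squares, modelling error, metric projection, Haar null sets.

## 1 Introduction

This paper deals with inverse problems in which the model cannot reproduce the data, even in the absence of measurement error. Let $\varphi$ be a nonlinear mapping between Hilbert spaces $E$ and $F$, defined on a closed convex set $C$. We look for those solutions of

$$(\mathcal P)\qquad \min|\varphi(x)-z|^2\ \text{ over } x\in C$$

which are nearest to an a-priori guess $x_0$. From a measurement $z^\delta$ with $|z^\delta-z|\le\delta$ they are approximated by solving

$$(\mathcal P_\epsilon)\qquad \min|\varphi(x)-z^\delta|^2+\epsilon^2|x-x_0|^2\ \text{ over } x\in C .$$

For linear $\varphi$, Chavent and Kunisch [CK1] obtain convergence for $\epsilon\to0$, $\delta/\epsilon\to0$, and the rate $O(\sqrt\delta)$ under a regularity condition, without requiring $z\in\varphi(C)$. Their nonlinear theorem, like most of the nonlinear theory, does require it. But for a smoothing operator $\varphi(C)$ is typically a compact subset of an infinite dimensional space, so an arbitrarily small modelling error can destroy attainability. One must then project $z$ onto a nonconvex set whose curvature may be infinite.

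We show that for almost all $z$ the stability of this projection is guaranteed by the smoothing properties of $\varphi$ alone. Assume that $\varphi$ is weakly sequentially closed, that $\varphi(C)$ is bounded in a Hilbert space $G\subset F$, and that the singular values $a_j$ of the embedding satisfy $\sum a_j^p<\infty$ for some $p\ge1$. "Almost all" refers to Gaussian measures which have arbitrary mean and do not depend on $\varphi$. The results are the following.

- For almost all $z$ there are $\hat z\in\overline{\varphi(C)}$ and $\kappa>0$ such that
$$(\Gamma_p)\qquad |y-z|^2\ \ge\ |\hat z-z|^2+\kappa\,|y-\hat z|^{p+1}\quad\text{for all } y\in\overline{\varphi(C)} .$$
At these $z$ the projection is unique and Hölder stable with exponent $1/p$.

- If $(\mathcal P)$ is solvable for such a $z$, which is automatic for bounded $C$, then the solutions of $(\mathcal P_\epsilon)$ converge to the set of $x_0$-minimum norm solutions whenever
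$$(\mathrm A_p)\qquad \epsilon\to0,\qquad \delta^{1+1/p}/\epsilon^2\to0 .$$
For $p=1$ this is the classical rule. In that case the nonlinear $O(\sqrt\delta)$ theorem of [CK1] holds for almost all $z$, with its other hypotheses unchanged and attainability deleted.

- Suppose that $C$ is a ball, that $\varphi$ is injective, smooth and weakly continuous, and that its derivatives are injective with dense range. Then for almost all non-attainable $z$ the error is $O(\delta+\epsilon^2)$, without any regularity or smallness condition.

- The summability hypothesis is sharp up to the endpoint. Let $1\le p<p_*=\inf\{s>0:\sum a_j^s<\infty\}$. For every probability measure on $F$ there is a smooth $\varphi$, with range bounded in $G$, such that for almost all $z$ condition $(\Gamma_p)$ fails and $(\mathrm A_p)$ does not ensure convergence. Moreover, the projection is Lipschitz stable outside a Haar null set for all such problems if and only if $\sum a_j<\infty$.

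The first assertion is proved by translating the cells of a weighted Voronoi diagram. No derivative of $\varphi$ is used.

Let us describe earlier work. For attainable data the nonlinear theory goes back to [SV, EKN]. Non-attainable data are considered in [BEGNS]. For an arbitrary datum, a comparison of functional values gives convergence if $\delta/\epsilon^2\to0$. This is the limit $p\to\infty$ of $(\mathrm A_p)$, and it excludes the choice $\epsilon^2\sim\delta$ that produces the rate $O(\sqrt\delta)$. The geometric theory in [C1, CK2, C2] gives stability for all data close to $\varphi(C)$, and also rules out local minima, but it needs bounds on the curvature of $\varphi(C)$.

Projections onto closed sets are unique for most points [S, Z], and in finite dimensions they are differentiable almost everywhere [A]. These results give no modulus of stability in infinite dimensions. Christof and Hafemeyer [CH] show that nonlinear Tikhonov problems always have some unstable pairs $(z,x_0)$, and note that their result does not say how frequent these are. The probabilistic results closest to ours are the bounds for near-minimizers of Gaussian processes in [BDGR, BBDSW]; see Remark 4.

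Section 2 contains the hypotheses and examples. In section 3 we prove $(\Gamma_p)$, and in section 4 we derive convergence and rates. Section 5 is devoted to the counterexamples.

## 2 Preliminaries

**(i) The unregularized problem.** The following objects are fixed:

$$\begin{aligned}
E&\ \cdots\ \text{real Hilbert space},\\
F&\ \cdots\ \text{real Hilbert space with orthonormal basis } (e_j)_{j\ge1},\\
C&\ \cdots\ \text{nonempty closed convex set in } E,\\
\varphi:C\to F&\ \cdots\ \text{weakly sequentially closed mapping},\\
D&\ \cdots\ \text{closure of }\varphi(C)\text{ in }F .
\end{aligned}$$

Norms without a subscript are those of $E$ and $F$, and $y(j)=\langle y,e_j\rangle$. A *projection* of $z\in F$ is any point of $D$ nearest to $z$. We put $J(x)=|\varphi(x)-z|^2$ and write $X$ for the solution set of $(\mathcal P)$. The points of $X$ nearest to $x_0$ form the set $\hat X$ of $x_0$-minimum norm solutions. By the usual weak compactness argument, $X\ne\emptyset$ if $C$ is bounded, and $\hat X\neq\emptyset$ if $X\ne\emptyset$.

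**(ii) The regularized problem.** Let $|z_n-z|\le\delta_n$, where $\delta_n>0$ and $\delta_n\to0$, and let $\epsilon_n>0$. By $\hat x_n$ we denote any minimizer over $C$ of

$$J_n(x)=|\varphi(x)-z_n|^2+\epsilon_n^2|x-x_0|^2 .$$

Minimizers exist because $\varphi$ is weakly sequentially closed [EKN].

**(iii) The smoothing hypothesis.** Given $a_1\ge a_2\ge\dots>0$ with $a_j\to0$, let

$$G=\Big\{y\in F:\ |y|_G^2=\sum_j y(j)^2/a_j^2<\infty\Big\}.$$

Every Hilbert space that is compactly and densely embedded in $F$ has this form for a suitable basis. Our hypotheses are

**(H1)** $\quad|\varphi(x)|_G\le R$ for all $x\in C$, with some $R>0$,

**(H2)** $\quad p\ge1$ and $\sum_j a_j^p<\infty$.

Under (H1) the set $D$ is compact, and $|y|_G\le R$ on $D$ by Fatou's lemma.

**Remark 1.** If $F=L^2$ and $G=H^k$ on a smooth bounded domain or compact manifold of dimension $d$, then $a_j\sim j^{-k/d}$, and (H2) holds for every $p\ge1$ with $p>d/k$. Thus $p>d$ is admissible for the identification of a coefficient $x\ge\nu>0$ in $-\operatorname{div}(x\nabla u)=f$ from $u\in H_0^1$, observed in $L^2$.

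Boundary measurements lead to $p=1$. In impedance tomography on a smooth domain $\Omega$, let $C\subset H^1(\Omega)$ consist of the conductivities that lie between two positive constants and equal $1$ in a fixed neighborhood of $\partial\Omega$. Let $\varphi(x)\in L^2(\partial\Omega\times\partial\Omega)$ be the kernel of the difference between the Dirichlet-to-Neumann maps of $x$ and of $1$. By interior regularity of harmonic functions, these kernels are bounded in every $H^k$.

**(iv) Almost all data.** Let $g_j$ be independent standard normal variables, let $m\in F$, and let $\sigma_j>0$. The law $\gamma$ of $\zeta=m+\sum_j\sigma_jg_je_j$ is called *admissible* if

$$\sum_j\sigma_j^2<\infty\qquad\text{and}\qquad \Lambda^2:=\sum_j a_j^{2p}/\sigma_j^2<\infty .$$

Under (H2) one may take $\sigma_j=\sigma a_j^{p/2}$ with any $\sigma>0$, or any larger square summable sequence. In sections 3 and 4, "almost all" refers to an arbitrary admissible $\gamma$. One may think of $m$ as an output of the model and of $\zeta-m$ as a modelling error. If $p=1$, almost all data are non-attainable, because $\gamma(D)\le Ra_j/\sigma_j\to0$.

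A Borel set $B\subset F$ is *Haar null* if some Borel probability measure vanishes on all translates of $B$ [Ch, HSY]. Since $m$ is arbitrary, a Borel set which is null for all admissible measures is Haar null.

We shall use the Cameron–Martin formula [Bo, section 2.4]. It states that if $B$ is a Borel set and $\sum h(j)^2/\sigma_j^2<\infty$, then

$$\gamma(B+h)=\mathbb E\Big[1_B(\zeta)\exp\Big(-\sum_j\frac{h(j)g_j}{\sigma_j}-\frac12\sum_j\frac{h(j)^2}{\sigma_j^2}\Big)\Big].\tag{1}$$

**(v) The growth condition.** Condition $(\Gamma_1)$ holds with $\kappa=1$ if $D$ is convex or if $z\in D$. These cases cover the linear and the nonlinear setting of [CK1], respectively. In general we have:

**Lemma 2.** Let $z$ satisfy $(\Gamma_p)$. Then for all $z'\in F$ and $y\in D$

$$|y-z'|^2-|\hat z-z'|^2\ \ge\ \kappa|y-\hat z|^{p+1}-2|z'-z|\,|y-\hat z| .\tag{2}$$

In particular $\hat z$ is the only projection of $z$, and every projection $y'$ of $z'$ satisfies

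$$|y'-\hat z|\le\big(2|z'-z|/\kappa\big)^{1/p}.$$

**Proof.** The left side of (2) equals $|y-z|^2-|\hat z-z|^2-2\langle z'-z,y-\hat z\rangle$, which gives (2). For $y=y'$ the left side is nonpositive. □

## 3 Growth of the least squares functional

Define $Te_j=a_j^{p-1}e_j$ and $|y|_T^2=\langle Ty,y\rangle$. Then $|\cdot|_T$ is a continuous norm on $F$, equal to $|\cdot|$ if $p=1$. For a compact set $Y\subset F$ and $t>0$, let $Z_t(Y)$ be the set of all $z\in F$ for which there is $\hat z\in Y$ with

$$|y-z|^2\ \ge\ |\hat z-z|^2+t\,|y-\hat z|_T^2\quad\text{for all } y\in Y.\tag{3}$$

Since $Y$ is compact, $Z_t(Y)$ is closed.

**Theorem 3.** Let (H1) and (H2) hold and let $\gamma$ be admissible. Then

$$\gamma\big(F\setminus Z_t(D)\big)\le tR\Lambda\qquad\text{for all } t>0,\tag{4}$$

and every $z\in Z_t(D)$ satisfies $(\Gamma_p)$ with $\kappa=t(2R)^{1-p}$. Consequently $(\Gamma_p)$ holds for almost all $z$, and outside a Haar null set.

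**Proof.** *Step 1 (Translation of the cells).* Let $Y=\{y_1,\dots,y_N\}$ consist of distinct points of $D$. Define

$$V_i=\big\{v\in F:\ |y_i-v|^2-t|y_i|_T^2<|y_k-v|^2-t|y_k|_T^2\ \text{ for all } k\ne i\big\}.$$

These open sets are disjoint. They cover $F$ up to finitely many hyperplanes, and these are $\gamma$-null because all $\sigma_j$ are positive.

Let $v\in V_i$ and $z=v+tTy_i$. For $k\ne i$ we find

$$\begin{aligned}
|y_k-z|^2-|y_i-z|^2&=|y_k-v|^2-|y_i-v|^2-2t\langle Ty_i,y_k-y_i\rangle\\
&>t\big(|y_k|_T^2-|y_i|_T^2-2\langle Ty_i,y_k-y_i\rangle\big)\\
&=t\,|y_k-y_i|_T^2 .
\end{aligned}$$

Hence $V_i+tTy_i\subset Z_t(Y)$. Moreover, $y_i$ is the unique point of $Y$ nearest to $z$, so the translated cells are again disjoint. It follows that

$$\gamma(Z_t(Y))\ge\sum_{i=1}^N\gamma(V_i+tTy_i).\tag{5}$$

*Step 2 (Measure of the translated cells).* Put

$$\Theta=\Big(\sum_j a_j^{2p}g_j^2/\sigma_j^2\Big)^{1/2},$$

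so that $\mathbb E\,\Theta\le\Lambda$. For $h=tTy_i$ we have

$$\frac{h(j)}{\sigma_j}=t\,\frac{y_i(j)}{a_j}\,\frac{a_j^p}{\sigma_j}.$$

Since $|y_i|_G\le R$, this gives

$$\sum_j\frac{|h(j)g_j|}{\sigma_j}\le tR\Theta,\qquad \sum_j\frac{h(j)^2}{\sigma_j^2}\le s^2,\qquad\text{where } s=tR\Lambda .$$

These bounds do not depend on $i$. We insert them in (1), sum over $i$, and use (5) and Jensen's inequality:

$$\gamma(Z_t(Y))\ \ge\ \mathbb E\,e^{-tR\Theta-s^2/2}\ \ge\ e^{-s-s^2/2}\ \ge\ 1-s .$$

The last inequality holds because the derivative of $s\mapsto e^{-s-s^2/2}$ is at least $-1$ for $s\geq 0$.

*Step 3 (Passage to $D$).* Choose finite sets $Y_1\subset Y_2\subset\cdots\subset D$ whose union is dense in $D$. The set

$$W=\bigcap_{K}\ \bigcup_{N\ge K}Z_t(Y_N)$$

is a decreasing intersection of sets of measure at least $1-s$. Hence $\gamma(W)\ge1-s$.

Let $z\in W$. For infinitely many $N$, inequality (3) holds on $Y_N$ with some $\hat z_N\in Y_N$. A subsequence of the $\hat z_N$ converges to a point $\hat z\in D$. In the limit, (3) holds with this $\hat z$ for all $y\in\bigcup Y_N$, and by continuity for all $y\in D$. Thus $W\subset Z_t(D)$, which proves (4).

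*Step 4 (Interpolation).* For $p=1$, (3) is $(\Gamma_1)$. Let $p>1$, $y\in D$ and $u=y-\hat z$. We apply Hölder's inequality to the sum of the terms

$$u(j)^2=\big(a_j^{p-1}u(j)^2\big)^{\frac2{p+1}}\big(a_j^{-2}u(j)^2\big)^{\frac{p-1}{p+1}}$$

and obtain

$$|u|^{p+1}\le|u|_T^2\,|u|_G^{p-1}\le(2R)^{p-1}|u|_T^2 .$$

So (3) implies $(\Gamma_p)$ with the stated constant. Finally, by (4) the Borel set $F\setminus\bigcup_kZ_{1/k}(D)$ is null for every admissible measure. □

**Remark 4.** For the minimum of a Gaussian process, [BDGR] and [BBDSW] use the expected supremum to bound the probability that some point at a prescribed distance from the minimizer is nearly optimal. Estimate (4) treats all distances at once, as the limit $\delta\to0$ requires. The combination of a Gaussian shift with Jensen's inequality is also familiar from work on the Wills functional [V].

## 4 Convergence and rate of convergence for regularized problems

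**(i) Convergence.** Suppose that $z$ satisfies $(\Gamma_p)$ and that $X\neq\emptyset$. By Lemma 2, $X=\{x\in C:\varphi(x)=\hat z\}$. Let $\hat x\in\hat X$ and put $u_n=|\varphi(\hat x_n)-\hat z|$. Combining $J_n(\hat x_n)\le J_n(\hat x)$ with (2) gives the basic estimate

$$\kappa\,u_n^{p+1}+\epsilon_n^2\big(|\hat x_n-x_0|^2-|\hat x-x_0|^2\big)\le2\delta_nu_n .\tag{6}$$

**Theorem 5.** Let (H1) and (H2) hold. For almost all $z$ with $X\ne\emptyset$ the following is true for every sequence of measurements. If $\epsilon_n\to0$ and $\delta_n^{1+1/p}/\epsilon_n^2\to0$, then

$$\operatorname{dist}(\hat x_n,\hat X)\to0\qquad\text{and}\qquad\varphi(\hat x_n)\to\hat z .$$

**Proof.** By Theorem 3 we may assume $(\Gamma_p)$. The expression $2\delta u-\kappa u^{p+1}$ is negative for $u>(2\delta/\kappa)^{1/p}$. Hence (6) implies

$$|\hat x_n-x_0|^2\le|\hat x-x_0|^2+\kappa^{-1/p}\,\frac{(2\delta_n)^{1+1/p}}{\epsilon_n^2}.\tag{7}$$

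Since $u_n$ is bounded, (6) also gives $u_n\to0$.

By (7), every subsequence of $(\hat x_n)$ has a further subsequence which converges weakly to some $\bar x\in C$. Weak closedness gives $\varphi(\bar x)=\hat z$, that is, $\bar x\in X$. Along this subsequence

$$|\hat x-x_0|\le|\bar x-x_0|\le\liminf|\hat x_n-x_0|\le\limsup|\hat x_n-x_0|\le|\hat x-x_0| .$$

Therefore $\bar x\in\hat X$, and the convergence is strong. □

**(ii) Rate of convergence.** We express regularity by a variational source condition, in the sense introduced in [HKPS]. The condition involves $z$ only through the attainable datum $\hat z$.

**Theorem 6.** Let (H1) and (H2) hold. For almost all $z$ with $X\neq\emptyset$ the following is true. Suppose that for $\hat x\in\hat X$ and all $x\in C$

**(H3)** $\quad\beta\operatorname{dist}(x,\hat X)^2\le|x-x_0|^2-|\hat x-x_0|^2+\psi\big(|\varphi(x)-\hat z|\big),$

where $\beta>0$ and $\psi$ is continuous, concave and strictly increasing with $\psi(0)=0$. If $\epsilon_n^2\sim\delta_n^{1+1/p}/\psi(\delta_n^{1/p})$, then

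$$\operatorname{dist}(\hat x_n,\hat X)^2=O\big(\psi(\delta_n^{1/p})\big)\qquad\text{and}\qquad|\varphi(\hat x_n)-\hat z|=O(\delta_n^{1/p}).$$

**Proof.** Again we may assume $(\Gamma_p)$. Put $d_n=\delta_n^{1/p}$. By assumption there are $c_1,c_2>0$ with $c_1d_n^{p+1}\le\epsilon_n^2\psi(d_n)\le c_2d_n^{p+1}$. From (6) and (H3),

$$\kappa u_n^{p+1}+\beta\epsilon_n^2\operatorname{dist}(\hat x_n,\hat X)^2\le2d_n^pu_n+\epsilon_n^2\psi(u_n).\tag{8}$$

If $u_n\ge d_n$, concavity gives $\psi(u_n)\le(u_n/d_n)\psi(d_n)$, and (8) yields $\kappa u_n^p\le(2+c_2)d_n^p$. In every case, therefore, $u_n\le Kd_n$ with a constant $K\ge1$. Using (8) once more, we obtain

$$\beta\operatorname{dist}(\hat x_n,\hat X)^2\le(2K/c_1+K)\,\psi(d_n).\qquad\square$$

We now specialize to the hypotheses of [CK1, Theorem 15]. Let $N(C,\hat x)$ be the normal cone, that is, the set of $\mu\in E$ with $\langle\mu,x-\hat x\rangle\le0$ for all $x\in C$.

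**Corollary 7.** Let (H1) and (H2) hold and let $\varphi$ be continuously Fréchet differentiable. For almost all $z$ the following is true. Suppose that some $\hat x\in\hat X$ satisfies

**(H4)** (i) $x_0-\hat x-\varphi'(\hat x)^*w\in N(C,\hat x)$ for some $w\in F$,

(ii) $\|\varphi'(x)-\varphi'(\hat x)\|\le L|x-\hat x|$ for all $x\in C$,

(iii) $L|w|<1$.

Then for $\epsilon_n^2\sim\delta_n$

$$|\hat x_n-\hat x|=O\big(\delta_n^{1/(2p)}\big)\qquad\text{and}\qquad|\varphi(\hat x_n)-\hat z|=O\big(\delta_n^{1/p}\big).$$

**Proof.** For $x\in C$, conditions (i) and (ii) give

$$\begin{aligned}
|x-\hat x|^2-|x-x_0|^2+|\hat x-x_0|^2&=2\langle x_0-\hat x,x-\hat x\rangle\\
&\le2\langle w,\varphi'(\hat x)(x-\hat x)\rangle\\
&\le2|w|\,|\varphi(x)-\hat z|+L|w|\,|x-\hat x|^2 .
\end{aligned}$$

By (iii) it follows that $\hat X=\{\hat x\}$ and that (H3) holds with $\beta=1-L|w|$ and $\psi(u)=(2|w|+1)u$. Now apply Theorem 6. □

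**Remark 8.** For $p=1$ the parameter choices and rates in Theorem 6 and Corollary 7 are exactly those known for the attainable datum $\hat z$. Only the constants change. They depend on $\kappa$, whose distribution is controlled by (4). We do not assert that (H4) itself holds for almost all $z$. A condition of type (H3), on the other hand, holds with some $\psi$ under very general assumptions [F].

Boundedness of the attainable set can be relaxed.

**Corollary 9.** Theorems 5 and 6 and Corollary 7 remain valid if (H1) is replaced by

$$|\varphi(x)|_G\le R(1+|x-x_0|)^\theta\quad\text{for all }x\in C,\qquad\text{with some } 0\le\theta<2 .$$

**Proof.** Let $C_k=\{x\in C:|x-x_0|\le2^k\}$ and $R_k=R(1+2^k)^\theta$ for $k\ge1$. Apply Theorem 3 to each nonempty $C_k$ with $t=ck^{-2}/R_k$. The union of the exceptional sets has measure at most $2c\Lambda$, and $c>0$ is arbitrary. Hence for almost every $z$ there is $c'>0$ such that, for all these $k$, condition $(\Gamma_p)$ holds on $\overline{\varphi(C_k)}$ with $\kappa_k=c'k^{-2}R_k^{-p}$.

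Fix such a $z$ with $X\neq\emptyset$, and let $\hat x\in\hat X\cap C_{k_0}$. For $k\ge k_0$ the unique projection of $z$ onto $\overline{\varphi(C_k)}$ is $\hat z=\varphi(\hat x)$. If $\hat x_n\in C_k\setminus C_{k-1}$ with $k>k_0$, then (7) gives

$$4^{k-1}\le|\hat x-x_0|^2+(k^2/c')^{1/p}\,R_k\,\frac{(2\delta_n)^{1+1/p}}{\epsilon_n^2}.$$

The last quotient is bounded for each of the parameter choices above. Since $\theta<2$, this bounds $k$ independently of $n$. Thus all $\hat x_n$ lie in one set $C_k$ with $k\ge k_0$. The previous proofs apply to this set, which has the same minimum norm solutions as $C$. □

**(iii) Rate of convergence without a regularity condition.** For a norm constraint, estimate (3) makes the problem well-posed, whatever the value of $p$.

**Theorem 10.** Let $C=\{x\in E:|x|\le\rho\}$ with $\rho>0$. Assume (H1), (H2) and

**(H5)** (i) $\varphi$ is twice continuously differentiable and weakly sequentially continuous on an open ball of radius larger than $\rho$ centered at $0$,

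(ii) $\varphi$ is injective on $C$,

(iii) $\varphi'(x)$ is injective and has dense range for every $x\in C$.

Then for almost all $z\notin\varphi(C)$ problem $(\mathcal P)$ has a unique solution $\hat x$, and there is a constant $K$, independent of $z_n$, $\delta_n$ and $\epsilon_n$, such that

$$|\hat x_n-\hat x|\le K(\delta_n+\epsilon_n^2).$$

Here $\epsilon_n=0$ is allowed.

**Proof.** *Step 1.* By Theorem 3 we may assume that $z\in Z_t(D)$ for some $t>0$. Since $C$ is bounded and $\varphi$ is injective, $X=\{\hat x\}$. Put $r=z-\hat z\ne0$. The first order optimality condition says that $\varphi'(\hat x)^*r\in N(C,\hat x)$, and this element is nonzero by (iii). Hence $|\hat x|=\rho$ and $\varphi'(\hat x)^*r=\lambda\hat x$ with $\lambda>0$.

For $x=\hat x+h\in C$ we have $|h|^2\le-2\langle\hat x,h\rangle$. With $B(h)=\langle r,\varphi''(\hat x)(h,h)\rangle$, Taylor's formula therefore gives

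$$J(x)-J(\hat x)\ \ge\ -2\langle r,\varphi(x)-\hat z\rangle\ \ge\ \lambda|h|^2-B(h)+o(|h|^2).\tag{9}$$

On the unit ball, $B(v)$ is the uniform limit as $s\to0$ of

$$s^{-2}\big\langle r,\ \varphi(\hat x+sv)+\varphi(\hat x-sv)-2\varphi(\hat x)\big\rangle .$$

By (i), $B$ is thus weakly sequentially continuous.

*Step 2.* We show that for some $c>0$

$$J(x)-J(\hat x)\ge c\,|x-\hat x|^2\quad\text{for all } x\in C.\tag{10}$$

The argument by contradiction is the standard one for second order conditions [BS]. If (10) fails, there are $x_k=\hat x+h_k\in C$ with $h_k\ne0$ and

$$\frac{J(x_k)-J(\hat x)}{|h_k|^2}\to0.\tag{11}$$

Since $C$ is bounded, $(\Gamma_p)$ gives $\varphi(x_k)\to\hat z$. By (ii) and weak closedness, $x_k\rightharpoonup\hat x$. Consequently $|h_k|^2\le-2\langle\hat x,h_k\rangle\to0$.

After passing to a subsequence, $v_k=h_k/|h_k|\rightharpoonup v$. Then $(\varphi(x_k)-\hat z)/|h_k|$ converges weakly to $\varphi'(\hat x)v$. By (3) and (11), its norm $|\cdot|_T$ tends to zero. So $\varphi'(\hat x)v=0$, hence $v=0$ and $B(v_k)\to0$. Now (9) shows that the lower limit in (11) is at least $\lambda$, a contradiction.

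*Step 3.* Since $\varphi$ is bounded on $C$ and differentiable at $\hat x$, there is $L'$ with $|\varphi(x)-\hat z|\le L'|x-\hat x|$ on $C$. From $J_n(\hat x_n)\le J_n(\hat x)$ and (10) we obtain

$$c\,|\hat x_n-\hat x|^2\le2\big(L'\delta_n+\epsilon_n^2|\hat x-x_0|\big)\,|\hat x_n-\hat x| .\qquad\square$$

A simple ill-posed example satisfying these hypotheses is $\varphi(x)(s)=\exp\int_0^sx$, with $E=F=L^2(0,1)$, $G=H^1(0,1)$ and $p=2$.

## 5 Optimality of the smoothing hypothesis

In this section only the space $G$ is given. Recall that $p_*=\inf\{s>0:\sum a_j^s<\infty\}$, where $p_*=\infty$ is allowed.

**(i) The exponent.**

**Theorem 11.** Let $1\le q<p_*$ and let $\mu$ be any Borel probability measure on $F$. Put $C=E=F$ and $x_0=0$. There is a weakly sequentially continuous $C^\infty$ mapping $\varphi$, with bounded derivatives of all orders and satisfying (H1), such that the following holds for $\mu$-almost all $z$.

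The projection $\hat z$ is unique and $X\neq\emptyset$, but $(\Gamma_q)$ fails. Moreover there are measurements with $|z_n-z|=\delta_n\to0$ such that, whenever $\epsilon_n^2=O(\delta_n^{1+1/q})$, all minimizers $\hat x_n$ satisfy

$$\liminf_n\ \operatorname{dist}(\hat x_n,X)\ge\frac34\qquad\text{and}\qquad\frac{|\varphi(\hat x_n)-\hat z|}{\delta_n^{1/q}}\to\infty .$$

The attainable set will be a product of stars, each with exponentially many random rays. In dimension $N$ the best scores of these rays are about $1/N$ apart, as in the random energy model [D]. A small fraction of the rays can be reached only with parameters of large norm. These rays are rarely optimal, but a very small error in the data makes one of them optimal.

**Proof.** *Step 1 (The blocks).* Fix $p\in(q,p_*)$. Throughout we write $N=2^n$. Since $\sum a_j^p=\infty$, the condensation test shows that $Na_{2N}^p\ge n^{-2}$ for all $n$ in an infinite set $I$. We may remove finitely many elements from $I$ whenever convenient, and all sequences below are indexed by $I$.

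Let $F_n=\operatorname{span}\{e_j:N<j\le2N\}$, with orthogonal projector $P_n$, and put

$$r_n=N^{-1/p}n^{-3},\qquad \eta_n=\frac nN,\qquad\delta_n=\frac{n^2}N,\qquad M'=\lceil e^{N/32}\rceil,\qquad M=n^2M' .$$

Then

$$r_n\le a_{2N}/n\qquad\text{and}\qquad r_n/\delta_n^{1/q}\to\infty .\tag{12}$$

For each $n\in I$ choose independent, uniformly distributed unit vectors $b,y_1,\dots,y_M$ in $F_n$. The indices $i\le M'$ are called *marked*.

*Step 2 (Spherical caps).* For a fixed unit vector $\omega\in F_n$ and $0\le s\le1$,

$$\Psi(s):=\mathbb P\big(\langle\omega,y_1\rangle>s\big)=c_N\int_s^1(1-u^2)^{(N-3)/2}\,du,$$

where $c_N\ge\frac12$. We also use the standard bound $\Psi(1/2)\le e^{-N/8}$ [Ba, Lemma 2.2].

Define $s_n$ by $\Psi(s_n)=1/(n^2M)$. Integration over $[\frac1{15},\frac1{10}]$ gives $\Psi(\frac1{15})\ge\frac1{60}(0.99)^{N/2}$. We may therefore assume that $s_n\ge\frac1{15}$, and also that $\eta_n\le\frac1{30}$. For $s_n\le u\le1$ we then have

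$$1-(u-\eta_n)^2=1-u^2+\eta_n(2u-\eta_n)\ge(1-u^2)(1+\eta_n/10).$$

Hence, for large $n$,

$$\Psi(s_n-\eta_n)\ge(1+\eta_n/10)^{(N-3)/2}\,\Psi(s_n)\ge\frac{e^{n/25}}{n^4M'} .\tag{13}$$

*Step 3 (Choice of the rays).* Fix $z\in F$ and put $v=P_nz+r_nb$. We call $\langle v,y_i\rangle$ the score of $i$. Almost surely, in every block, $v\ne0$ and the scores are distinct. Consider the following events in block $n$:

(a) $\langle y_i,y_k\rangle\le\frac12$ for all $i\ne k$;

(b) $|v|\ge r_n/2$;

(c) the index $i^*$ with the largest score is unmarked;

(d) all scores are at most $s_n|v|$;

(e) some marked index $i'$ has score larger than $(s_n-\eta_n)|v|$.

Event (a) fails with probability at most $M^2e^{-N/8}$. If $\langle P_nz,b\rangle\ge-|P_nz|/2$, then $|v|^2\ge\frac34r_n^2$, so (b) fails with probability at most $e^{-N/8}$. Since $v$ is independent of the $y_i$, each of (c) and (d) fails with probability at most $n^{-2}$. By (13), event (e) fails with probability at most $\exp(-e^{n/25}/n^4)$.

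All these bounds are summable over $n$. By the Borel–Cantelli lemma and Fubini's theorem, we can fix the vectors so that for $\mu$-almost all $z$ the scores are distinct in every block and (a)–(e) hold for all large $n$. Since (a) does not involve $z$, we may assume that it holds for all $n\in I$.

*Step 4 (The mapping).* Choose $\chi\in C^\infty(\mathbb R;[0,1])$ with $\chi(0)=1$ and $\chi=0$ on $[\frac1{16},\infty)$. Put $\ell_i=1$ if $i$ is marked and $\ell_i=1/n$ otherwise. Define

$$\varphi_n(\xi)=-r_nb+r_n\sum_{i=1}^M\chi\big(|\xi/\ell_i-y_i|^2\big)\,y_i\quad(\xi\in F_n),\qquad\varphi(x)=\sum_{n\in I}\varphi_n(P_nx).$$

The $i$-th term vanishes outside the closed ball $B_i$ with center $\ell_iy_i$ and radius $\ell_i/4$. By (a), and because $n\ge2$, these balls are disjoint. The range of $\varphi_n$ is therefore the star

$$D_n=\bigcup_i\{-r_nb+uy_i:\ 0\le u\le r_n\},$$

and $D$ is the product of the sets $D_n$.

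By (12), $|\varphi_n(\xi)|_G\le2/n$, which gives (H1). The $k$-th derivative of $\varphi_n$ is bounded by $C_kr_nn^k$, with $C_k$ independent of $n$. These bounds are summable, so $\varphi$ is smooth with bounded derivatives. As a uniform limit of continuous functions of finitely many coordinates, $\varphi$ is also weakly sequentially continuous.

*Step 5 (The unregularized problem).* Fix $z$ as in Step 3. The squared distance from $P_nz$ to the $i$-th ray of $D_n$ is $|v|^2-f(\langle v,y_i\rangle)$, where

$$f(s)=\max_{0\le u\le r_n}(2us-u^2).$$

We have $f(s)=0$ for $s\le0$ and $f'(s)=2\min(s,r_n)$ for $s\ge0$. Since the scores are distinct, each block has a unique nearest point. Hence $\hat z$ is unique. For large $n$, by (b) and (e),

$$P_n\hat z=-r_nb+u^*y_{i^*},\qquad u^*=\min\big(r_n,\langle v,y_{i^*}\rangle\big)\ge r_n/60 .\tag{14}$$

All preimages of this point under $\varphi_n$ lie in $B_{i^*}$. By (c) they have norm at most $5/(4n)$, which is square summable. Thus $X\ne\emptyset$, and for large $n$

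$$|P_n\hat x|\le\frac5{4n}\quad\text{for all }\hat x\in X.\tag{15}$$

*Step 6 (The perturbed problem).* For large $n$ let $z_n=z+\delta_ny_{i'}$. This replaces $v$ by $v'=v+\delta_ny_{i'}$. Put $s=s_n|v|+\delta_n/2$, so that $s\ge r_n/30$. By (a) and (d),

$$\langle v',y_i\rangle\le s\quad\text{for } i\ne i'.$$

Since $|v|\le|z|+1$, we have $\eta_n|v|\le\delta_n/4$ for large $n$. Then (e) gives

$$\langle v',y_{i'}\rangle\ge s+\delta_n/4 .$$

Now $f(s+\delta_n/4)-f(s)\ge r_n\delta_n/60$. Hence some point of $B_{i'}$ has a misfit $|\varphi_n(\xi)-P_nz_n|^2$ which is smaller, by at least $r_n\delta_n/60$, than that of every point outside $B_{i'}$. Its penalty $\epsilon_n^2|\xi|^2$ is at most $2\epsilon_n^2$, and this is $o(r_n\delta_n)$ by (12).

Since $J_n$ splits into a sum over the blocks, $P_n\hat x_n\in B_{i'}$ for large $n$. In particular $|P_n\hat x_n|\ge3/4$. Together with (15) this proves the assertion on $\operatorname{dist}(\hat x_n,X)$.

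Finally, $P_n\varphi(\hat x_n)$ lies on the ray $i'$, and so does the $n$-th block of every projection of $z_n$. By (a) and (14), for $u\ge0$,

$$|uy_{i'}-u^*y_{i^*}|^2\ge u^2-uu^*+(u^*)^2\ge\tfrac34(u^*)^2\ge(r_n/120)^2 .$$

Thus $\varphi(\hat x_n)$ and the projections of $z_n$ have distance at least $r_n/120$ from $\hat z$. By (12) the last assertion of the theorem follows, and by Lemma 2 condition $(\Gamma_q)$ fails. □

**Remark 12.** Let $1\le p<p_*$ and choose $q\in(p,p_*)$. The choice $\epsilon^2=\delta^{1+1/q}$ satisfies $(\mathrm A_p)$, yet it leads to divergence in Theorem 11. Condition $(\Gamma_p)$ fails there too, since on a bounded set it implies $(\Gamma_q)$. So for such $p$ Theorems 3 and 5 are false, whichever measure is chosen in advance of $\varphi$.

For example, let $F=L^2$ and $G=H^k$ in dimension $d$. If $k>d$, the classical rule $\epsilon\to0$, $\delta/\epsilon\to0$ ensures convergence for almost all solvable data of every problem satisfying (H1). If $k<d$, it does not. We leave open whether $(\mathrm A_p)$ suffices when $p=p_*\geq 1$ and $\sum a_j^{p}=\infty$.

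**(ii) The endpoint for Lipschitz stability.** We say that the projection is *Lipschitz stable at $z$* if there is $K$ such that $|y'-\hat z|\le K|z'-z|$ for all $z'\in F$, all projections $\hat z$ of $z$ and all projections $y'$ of $z'$. For this property the threshold can be determined exactly, even when the measure is allowed to depend on $\varphi$.

**Theorem 13.** The following are equivalent:

(i) $\sum_ja_j<\infty$.

(ii) For all $E$, $C$ and $\varphi$ satisfying (H1), the projection is Lipschitz stable outside a Haar null set.

If (i) fails, then (ii) fails for an injective quadratic polynomial $\varphi$ on a compact convex set $C$.

**Proof.** By Theorem 3 and Lemma 2, (i) implies (ii). Assume now that $\sum a_j=\infty$.

*Step 1 (The mapping).* Let $\alpha_k=\min(a_{2k},1/k)$. By the condensation test, $\sum\alpha_k=\infty$. Put $A_k=\alpha_1+\dots+\alpha_k$ and $b_k=(\alpha_k/A_k)^{3/2}$. Then $\sum b_k<\infty$, and by the Abel–Dini theorem

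$$\sum_kb_k^{2/3}=\sum_k\frac{\alpha_k}{A_k}=\infty,\qquad\sum_k\frac{b_k^2}{\alpha_k^2}=\sum_k\frac{\alpha_k}{A_k^3}<\infty .\tag{16}$$

Take $E=\ell^2$ and

$$C=\big\{x:\ |x(k)|\le\sqrt{b_k}\ \text{ for all }k\big\},\qquad\varphi(x)=\sum_k\Big(\sqrt{b_k}\,x(k)\,e_{2k-1}+x(k)^2e_{2k}\Big).$$

The set $C$ is compact and $\varphi$ is continuous, hence weakly closed on $C$. Clearly $\varphi$ is injective, and (H1) holds by (16). The set $D$ is the product of the arcs $\{b_k(u,u^2):|u|\le1\}$.

Suppose that

$$0<|z(2k-1)|\le\theta b_k\qquad\text{and}\qquad z(2k)\ge2b_k .\tag{17}$$

Up to a constant, the squared distance from $(z(2k-1),z(2k))$ to $b_k(u,u^2)$ is

$$b_k^2(u^2+u^4)-2b_kz(2k)\,u^2-2b_kz(2k-1)\,u .$$

Its even part is strictly decreasing in $|u|\le1$, so the minimum is attained only at $u=\operatorname{sign}z(2k-1)$. Reversing the sign of $z(2k-1)$ therefore moves $z$ by at most $2\theta b_k$, and moves the projection by at least $2b_k$.

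Let $B$ be the Borel set of all $z$ such that, for every rational $\theta\in(0,1]$, condition (17) holds for infinitely many $k$. The projection is not Lipschitz stable at any point of $B$.

*Step 2 ($B$ is not Haar null).* Let $\mu$ be a Borel probability measure on $F$. We must find a translate of $B$ with positive measure. After restricting $\mu$ to a ball and normalizing, we may assume that $\int|z|^2d\mu<\infty$. Let $Q_k$ be the orthogonal projector onto $\operatorname{span}\{e_{2k-1},e_{2k}\}$, and put

$$\tau_k^2=b_k^2+4\int|Q_kz|^2d\mu(z).$$

Then $\sum\tau_k^2<\infty$ and $\mu(|Q_kz|\le\tau_k)\ge\frac34$. Hölder's inequality gives

$$\sum b_k^{2/3}\le\Big(\sum b_k/\tau_k\Big)^{2/3}\Big(\sum\tau_k^2\Big)^{1/3},$$

so that $\sum b_k/\tau_k=\infty$ by (16). It follows that

$$S(z)=\sum_{k:\ |Q_kz|\le\tau_k}b_k/\tau_k$$

is infinite on a set of positive measure. Otherwise $S$ would be bounded on a set of measure at least $\frac12$, and integration over that set would give $\frac14\sum b_k/\tau_k<\infty$.

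Let $m\in F$ be random with independent coordinates, where $m(2k-1)$ and $m(2k)$ are uniform on $[-4\tau_k,4\tau_k]$. If $|Q_kz|\le\tau_k$ and $0<\theta\le1$, then $z+m$ satisfies (17) with probability at least

$$\frac{\theta b_k}{4\tau_k}\cdot\frac18 .$$

By the second Borel–Cantelli lemma, $z+m\in B$ almost surely whenever $S(z)=\infty$. Fubini's theorem now provides an $m$ with $\mu(B-m)>0$. □
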